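# Noisy Parity with Quantum Memory: A Lower Bound That Matches Storing the Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning parity with noise (LPN), a learner recovers a secret $x\in\{0,1\}^n$ from a stream of random linear equations, each correct with probability $1/2+\epsilon$. Storing enough equations to identify $x$ takes $O(n^2/\epsilon^2)$ bits. Garg, Kothari, Liu and Raz conjectured that this is optimal unless the stream is exponentially long. We prove that it is optimal even when the memory is quantum. For $2^{-cn/\log n}\le\epsilon\le c$, where $c$ is an absolute constant, every learner needs $\Omega(n^2/\epsilon^2)$ qubits or $2^{\Omega(n)}$ samples. The same bound holds for distinguishing the stream from uniform bits. To our knowledge, the best previous quantum bound was $\Omega(n^2)$, with no dependence on the noise. The proof runs the learner backward in time and builds a bounded approximation to its likelihood ratio in $O(\log n)$ rounds.

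## 1 Introduction

An algorithm that learns from a stream must decide what to keep. For parity learning, it cannot do much better than keeping the raw data: it needs $\Omega(n^2)$ bits or exponentially many samples (Raz, 2016). Noise makes the raw data larger. When each equation is correct with probability $1/2+\epsilon$, one stores $O(n/\epsilon^2)$ equations and outputs the secret that fits them best. Garg et al. (2021) proved that $\Omega(n^2/\epsilon)$ bits are necessary and conjectured $\Omega(n^2/\epsilon^2)$.

Quantum memory could conceivably avoid this cost. A quantum register can accumulate weak evidence about all $2^n$ secrets in superposition. It was recently shown that noiseless parities need $\Omega(n^2)$ qubits (arXiv:2612.45339), but that bound does not grow as $\epsilon$ shrinks. It leaves room for a learner with $\mathrm{poly}(n,\log(1/\epsilon))$ qubits and $\mathrm{poly}(n/\epsilon)$ samples.

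**Main contributions:** We show that quantum memory saves at most a constant factor. The learner may apply an arbitrary quantum channel for each sample, and we count only the qubits that it carries between samples. Table 1 compares the bounds.

The proof expands the likelihood ratio of the memory in powers of $\epsilon$. Running an $s$-qubit learner backward, we show that all but $B=O(n+s/n)$ samples can be ignored. The $j$th term then behaves like an elementary symmetric polynomial in $B$ nearly balanced signs. Their cancellation gives the factor $1/\epsilon^2$.

This argument needs a prior bound on the earlier terms. Classical proofs obtain one by deleting computation paths with large likelihood ratio. A quantum learner has no such paths. We instead start with a single term and repeatedly double the number of terms under control, so that errors are amplified only $O(\log n)$ times.

*Table 1: Memory needed to learn from $2^{o(n)}$ samples.*

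| Result | Memory type | Lower bound |
|---|---|---|
| Raz (2016) | classical | $\Omega(n^2)$ bits |
| Garg et al. (2021) | classical | $\Omega(n^2/\epsilon)$ bits |
| Liu et al. (2023) | hybrid | $\Omega(n^2)$ bits or $\Omega(n)$ qubits |
| arXiv:2612.45339 | quantum | $\Omega(n^2)$ qubits |
| Theorem 3.1 | quantum | $\Omega(n^2/\epsilon^2)$ qubits |

**Related work:** Steinhardt et al. (2016) conjectured the noiseless bound. Raz (2017) and Garg et al. (2018) extended it to many learning problems. We borrow their idea of counting exceptional samples and paying for the memory by a union bound. Dagan and Shamir (2018) proved classical tradeoffs for detecting very weak correlations. A recent preprint (arXiv:2612.49123) announces the optimal memory bound for LPN. To our knowledge it concerns classical memory, and we do not use it.

Several of our tools are standard. The backward evolution is the transpose channel of Petz (1986). Fixing a few inputs so that the others look random is the idea of presampling (Unruh, 2007), and König and Renner (2011) split quantum states at the level of amplitudes for a related purpose. We bound matrix multipliers by Fourier integrals, as in Bhatia et al. (1983). We use Maurey's empirical method as in Rudelson and Vershynin (2008). Our estimate for symmetric polynomials is of the type proved by Gopalan and Yehudayoff (2014).

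**Applications:** Memory lower bounds give cryptography against adversaries with bounded storage (Raz, 2016). Theorem 3.1 shows that an LPN stream with an $n$-bit key is pseudorandom to every one-pass adversary with $cn^2/\epsilon^2$ qubits. No computational assumption is needed.

## 2 Preliminaries

**Learning parity with noise.** Put $N=2^n$ and $\rho=2\epsilon$. A sample is a pair $z=(a,y)\in\{0,1\}^n\times\{0,1\}$. Let $\chi_x(z)=(-1)^{\langle a,x\rangle+y}$. Under the secret $x$, samples are independent and have density $1+\rho\chi_x(z)$ with respect to the uniform distribution.

**Definition 2.1 (Quantum learner).** A learner with $s$ qubits and $T\ge1$ samples has a memory $M=\mathbb C^D$, where $D=2^s$, and an initial state $\sigma_0$. If sample $t$ equals $z$, it applies a quantum channel $\Phi_{t,z}$. At the end it measures $M$ and outputs a guess for the uniformly random secret.

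Samples are classical, and classical memory counts toward $s$. The symbols $\mathbb E_x,\mathbb E_a,\mathbb E_z$ denote uniform averages. The memory states on uniform samples and under the secret $x$ are
$$\sigma_t=\mathbb E_z\Phi_{t,z}(\sigma_{t-1}),\qquad \sigma_t^x=\mathbb E_z(1+\rho\chi_x(z))\Phi_{t,z}(\sigma^x_{t-1}),\qquad \sigma_0^x=\sigma_0 .$$
We may assume that every $\sigma_t$ is invertible, by adding arbitrarily weak depolarizing noise and taking a limit.

**Likelihood ratios.** Define the completely positive maps
$$P_{t,z}(w)=\sigma_t^{-1/2}\,\Phi_{t,z}(\sigma_{t-1}^{1/2}w\sigma_{t-1}^{1/2})\,\sigma_t^{-1/2},\qquad P_t=\mathbb E_zP_{t,z}.$$
These maps and their adjoints satisfy
$$P_t(I)=I,\qquad P_{t,z}^*(\sigma_t)=\sigma_{t-1}\quad\text{for every }z. \tag{1}$$
A *family* $f$ assigns a Hermitian matrix $f(t,x)$ on $M$ to each $0\le t\le T$ and each secret $x$. Define the family $Uf$ by $Uf(0,x)=0$ and
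$$Uf(t,x)=P_t\big(Uf(t-1,x)\big)+\rho\,\mathbb E_z\chi_x(z)P_{t,z}\big(f(t-1,x)\big). \tag{2}$$
The likelihood ratio $\lambda(t,x)=\sigma_t^{-1/2}\sigma_t^x\sigma_t^{-1/2}$ solves $\lambda=I+U\lambda$.

**Norms.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. For Hermitian $w$ and $\mu\ge0$, let
$$|w|_\mu=\|\mu^{1/2}w\mu^{1/2}\|_1=\max\{\operatorname{tr}(wH):-\mu\le H\le\mu\}.$$
This is a seminorm in $w$. By the second formula, it is monotone, homogeneous and concave in $\mu$. For a family $f$ and $\Lambda\ge1$, put
$$\|f\|_\infty=\max_{t,x}\|f(t,x)\|,\qquad \|f\|_{(\Lambda)}=\max_t\ \max_{\text{states }\mu\le\Lambda\sigma_t}\mathbb E_x|f(t,x)|_\mu .$$
The norm $\|f\|_{(\Lambda)}$ is nondecreasing in $\Lambda$ and is at most $\|f\|_\infty$. Equations (1) and (2) give $\|Uf\|_\infty\le T\|f\|_\infty$.

For a Hermitian $\omega$ on $R\otimes M$, write $\omega_R,\omega_M$ for its marginals and $\omega[w]=\operatorname{tr}_M(\omega(I\otimes w))$. Then
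$$\|\omega[w]\|_1\le\|\omega\|_1\|w\|,\qquad\text{and}\qquad \|\omega[w]\|_1\le|w|_{\omega_M}\ \text{ if }\omega\ge0. \tag{3}$$
The second bound holds because $\operatorname{tr}_R((E\otimes I)\omega)$ lies between $\pm\omega_M$ whenever $-I\le E\le I$. Throughout, $\log$ is in base two.

## 3 Memory lower bound on noisy parities

**Theorem 3.1 (Quantum memory analysis).** There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$. Suppose that
$$2^{-cn/\log n}\le\epsilon\le c,\qquad s\le cn^2/\epsilon^2,\qquad T\le2^{cn}.$$
Then every learner with $s$ qubits and $T$ samples satisfies:

1. It outputs $x$ with probability at most $2^{-cn}$.
2. It cannot predict a fresh parity: $\mathbb E_a\|\mathbb E_x(-1)^{\langle a,x\rangle}\sigma_T^x\|_1\le2^{-cn}$.
3. It cannot distinguish the stream from uniform bits: $\|\mathbb E_x\sigma_T^x-\sigma_T\|_1\le2^{-cn}$.

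The proof is in Appendix B.5.

**Remarks.** Storing $O(n/\epsilon^2)$ samples shows that the memory bound is optimal up to a constant factor.

For $\epsilon>c$, the target is $\Omega(n^2)$, which is already known. By arXiv:2612.45339, there are constants $c_1,c_2>0$ such that a learner with at most $c_1n^2$ qubits and $2^{c_2n}$ noiseless samples finds $x$ with probability at most $2^{-c_2n}$. Such a learner can add the noise itself. Our proof does not use this result.

For $\epsilon<2^{-cn/\log n}$, the stream is within total variation distance $T\epsilon$ of uniform. Constant success then needs $\Omega(1/\epsilon)$ samples, whatever the memory. Thus, for every $\epsilon$, learning needs $\Omega(n^2/\epsilon^2)$ qubits or $2^{\Omega(n/\log n)}$ samples. We fall short of $2^{\Omega(n)}$ samples only when $cn/\log n<\log(1/\epsilon)=o(n)$.

From now on we assume the hypotheses of Theorem 3.1. Let $L$ be the power of two in $(n/4000,\,n/2000]$, and set
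$$B=\lceil32(n+s/n)\rceil,\quad \kappa=900\rho,\quad Q=n^2/\rho,\quad \delta_0=N^{-1/16},\quad g_m=(eL/m)^m,\quad A_m=Qg_m .$$
Both $g_m$ and $A_m$ increase on $1\le m\le L$. We have $\kappa^2B=O(cn)$. Hence, for a small enough $c\le10^{-5}$,
$$768\,\kappa\sqrt{nB}\le L,\qquad 1+\kappa(B+1)\le n/\rho,\qquad T\le N^{1/40}. \tag{4}$$

## 4 Bounded approximation of the likelihood ratio

Our goal is a family $f$ with $\|f\|_\infty\ll N$ that nearly solves $f=I+Uf$. We first treat one sample, then the whole stream, and then the powers of $U$.

### 4.1 Splitting one sample

The first lemma extracts the part of a state that remembers a sample. What is left has almost no correlation with a random parity.

**Lemma 4.1.** Let $\Omega>0$ and $0\le X_z\le\Omega$ for all $z$, and put $\bar X=\mathbb E_zX_z$. There are matrices $\beta_z\ge0$, with average $\bar\beta$, such that

- (a) $\beta_z\le2X_z+\tfrac12\sqrt N\,\bar X$ for all $z$;
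- (b) $\bar\beta\le9\bar X$ and $\bar\beta\le N^{-1/4}\Omega$;
- (c) $\mathbb E_x\|\mathbb E_z\chi_x(z)(X_z-\beta_z)\|_1\le2N^{-1/4}\operatorname{tr}\bar X$.

For diagonal matrices, one keeps the entries where $X_z>N^{1/4}\bar X$. The general case is proved in Appendix B.1.

### 4.2 Reverse process

Fix a time $t_0$ and a state $\mu\le\Lambda\sigma_{t_0}$. Algorithm 1 in Appendix A starts from a purification $\omega_{t_0}$ of $\mu$ and produces random states $\omega_{t_0-1},\dots,\omega_0$. Each step applies Lemma 4.1 and then *passes*, *flags*, or *records* a value $z$. Flags and records are called *marks*. The process is only a device for the analysis, and it does not depend on $x$.

**Lemma 4.2.** Let $1\le\Lambda\le N^n$, and let $x$ be uniform and independent of the process. With probability at least $1-3TN^{-1/8}$, there are fewer than $B$ marks, and the values $z_1,z_2,\dots$, in the order recorded, satisfy
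$$\Big|\sum_{i\le j}\chi_x(z_i)\Big|\le63\sqrt{nB}\qquad\text{for all }j.$$

The proof is in Appendix B.2. It is the only place where the size of the memory is used.

### 4.3 Approximate powers

Consider a sequence of families in which each term is close to $U$ applied to the previous one. The next lemma shows that a crude bound $K$ on these terms yields a much better bound on the next term, up to a small error.

**Lemma 4.3.** Let $1\le m\le L$ and $1\le\Lambda\le N^n$. Let $f_*,f_0,\dots,f_{m-1}$ be families. Put $r_0=f_0-f_*$, and $r_j=f_j-Uf_{j-1}$ for $j\ge1$. Suppose that $\|f_j\|_\infty\le K$ and $\|r_j\|_{(N\Lambda)}\le\delta$ for $0\le j<m$. Then some family $h$ satisfies
$$\|h\|_\infty\le A_m\|f_*\|_\infty,\qquad \|Uf_{m-1}-h\|_{(\Lambda)}\le A_m(\delta+K\delta_0).$$
If $m=L$, the first bound improves to $Q2^{-L}\|f_*\|_\infty$.

Joining two sequences of length $m$ gives a crudely bounded sequence of length $2m$, and Lemma 4.3 restores the bound. Iterating gives the following.

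**Lemma 4.4.** Let $m\le L$ be a power of two. Put $\Lambda_m=N^{n-2\log m}$ and $\delta_m=\delta_0(A_1A_2A_4\cdots A_m)^5$. For every family $f_0$ with $\|f_0\|_\infty\le1$, there are families $f_1,\dots,f_m$ with
$$\|f_j\|_\infty\le A_m,\qquad\|f_j-Uf_{j-1}\|_{(\Lambda_m)}\le\delta_m\qquad(1\le j\le m).$$

These lemmas are proved in Appendices B.3 and B.4. Starting from $f_0=I$, the sum $f_0+\dots+f_{L-1}$ is the approximation we need.

## 5 Conclusion and future work

We have shown that quantum memory does not reduce the cost of noise in parity learning. Storing the samples is optimal up to a constant factor, both for recovering the secret and for detecting that there is one. It remains to obtain a fully exponential sample bound in the range of very small $\epsilon$ described in Section 3. Quantum learners that make several passes are another open case, since our reverse process relies on each sample being read once.

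## Appendix A: Algorithm used in the analysis

**Algorithm 1 (Reverse process).** The input is a time $t_0$ and a state $\mu\le\Lambda\sigma_{t_0}$. Let $R=\mathbb C^D$, and let $\omega_{t_0}$ be the pure state with vector $\sum_i|i\rangle\otimes\mu^{1/2}|i\rangle\in R\ot M$. For $t=t_0,\dots,1$, step $t$ is as follows.

1. Let $k_t$ be the least number with $\omega_t\le k_t\,I\otimes\sigma_t$.
2. Put $X_z=(\mathrm{id}\otimes P^*_{t,z})(\omega_t)$ and $\Omega=k_t\,I\otimes\sigma_{t-1}$. By (1), $X_z\le\Omega$ and $\operatorname{tr}\bar X=1$.
3. Take $\beta_z$ from Lemma 4.1. Associate a positive semidefinite matrix with each outcome:
$$\text{record }z:\ \frac{\beta_z}{1800N},\qquad\text{flag}:\ \frac{99\,\bar\beta}{900},\qquad\text{pass}:\ \bar X-\frac{\bar\beta}{9}.$$
4. Choose an outcome with probability equal to the trace of its matrix. Normalize that matrix to obtain $\omega_{t-1}$.

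There are $2N$ values of $z$, so these matrices sum to $\bar X$. Let $\xi_t=\kappa\chi_x(z)$ if step $t$ records $z$, and $\xi_t=0$ otherwise. Let $\mathbb E_t$ denote expectation given the steps $t_0,\dots,t+1$. Then
$$\mathbb E_t\,\omega_{t-1}=(\mathrm{id}\otimes P_t^*)(\omega_t),\qquad \mathbb E_t\,\xi_t\omega_{t-1}=\rho\,\mathbb E_z\chi_x(z)\beta_z. \tag{5}$$
In particular, $(\omega_t)_R$ is a martingale as $t$ decreases, and $\mathbb E(\omega_t)_M\le\Lambda\sigma_t$.

## Appendix B: Proofs of technical lemmas and the theorem

### B.1 Analysis of the splitting

*Proof of Lemma 4.1.* We will construct matrices $V_z=G_z+H_z$ with $V_zV_z^*=X_z$ and
$$G_zG_z^*\le\tfrac14\sqrt N\,\bar X,\qquad \mathbb E_zH_zH_z^*\le N^{-1/4}\Omega,\qquad\mathbb E_zH_zH_z^*\le9\bar X. \tag{6}$$
It suffices to treat $\Omega=I$. In general, apply that case to $\Omega^{-1/2}X_z\Omega^{-1/2}$ and multiply $V_z,G_z,H_z$ on the left by $\Omega^{1/2}$. All matrix powers below are taken on supports.

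**Multipliers.** Let $\Pi_p$ and $\Pi_{z,r}$ be the spectral projectors of $\bar X$ and $X_z$. For a function $\eta$ on $\mathbb R$, define
$$\{\eta\}_z=\sum_{p,r>0}\eta\big(\ln(r/p)\big)\,\Pi_p\Pi_{z,r}.$$
If $\eta(v)=\int e^{iv\theta}d\nu(\theta)$, let $\|\eta\|_F$ be the total variation of the complex measure $\nu$. Then
$$\{\eta\}_z=\int\bar X^{-i\theta}X_z^{i\theta}\,d\nu(\theta),\qquad\text{so}\qquad\|\{\eta\}_z\|\le\|\eta\|_F. \tag{7}$$
For a tuple $(Y_z)$ we use the norm $\|Y_z\|_{\rm row}=\|\mathbb E_zY_zY_z^*\|^{1/2}$. For $\gamma\in\{1/2,1\}$ we have $X_z^{2\gamma}\le X_z$. So for each $\theta$, the tuple $\bar X^{-1/2-i\theta}X_z^{\gamma+i\theta}$ has row norm at most 1. By (7),
$$\|\bar X^{-1/2}\{\eta\}_zX_z^\gamma\|_{\rm row}\le\|\eta\|_F\qquad(\gamma=1/2,\,1). \tag{8}$$

**Construction.** Put $W=\frac14\ln N$ and $\ell(v)=1/(1+e^v)$, and define
$$\varphi(v)=\frac1W\int_W^{2W}\ell(v-u)\,du,\qquad V_z=X_z^{1/2},\qquad G_z=\{\varphi\}_zV_z,\qquad H_z=\{1-\varphi\}_zV_z .$$
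The function
$$\ell(v)e^{v/2}=(1-\ell(v))e^{-v/2}=\frac1{2\cosh(v/2)}$$
is half a characteristic function, so its $F$-norm is $1/2$. Translating and averaging gives
$$\|\varphi e^{v/2}\|_F\le\tfrac12e^W,\qquad\|(1-\varphi)e^{-v/2}\|_F\le\tfrac12e^{-W/2}.$$
Since $\bar X^{-1/2}G_z=\{\varphi e^{v/2}\}_z$, the first claim of (6) follows from (7). Since $H_z=\bar X^{-1/2}\{(1-\varphi)e^{-v/2}\}_zX_z$, the second follows from (8).

For the third claim, let $\varphi_0(v)=\varphi(v+2W)$. Then $\|\varphi_0e^{v/2}\|_F\le1/2$, and
$$\varphi-\varphi_0=(-\ell')*\tfrac1W\mathbf 1_{[W,2W]}*\mathbf 1_{[-2W,0]} .$$
Convolution with the probability density $-\ell'$ does not increase the $F$-norm. By Plancherel and Cauchy–Schwarz, the $F$-norm of a convolution of two functions is at most the product of their $L^2$ norms. Hence $\|\varphi-\varphi_0\|_F\le\sqrt2$. Now
$$\bar X^{-1/2}H_z=\bar X^{-1/2}V_z-\bar X^{-1/2}\{\varphi-\varphi_0\}_zV_z-\{\varphi_0e^{v/2}\}_z$$
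has row norm at most $1+\sqrt2+\frac12<3$. This proves (6).

**Conclusion.** Return to a general $\Omega$ and set $\beta_z=H_zH_z^*$. Part (b) is contained in (6). Part (a) follows from $H_zH_z^*\le2V_zV_z^*+2G_zG_z^*$.

For (c), orthogonality of parities gives, for any matrices $Y_z$,
$$\mathbb E_x\|\mathbb E_z\chi_x(z)Y_z\|_2^2\le N^{-1}\mathbb E_z\|Y_z\|_2^2 .$$
By (6) we can write $G_z=\bar X^{1/2}C_z$ with $\|C_z\|\le N^{1/4}/2$. Hölder's inequality then gives
$$\mathbb E_x\|\mathbb E_z\chi_x(z)G_zY_z^*\|_1\le\tfrac12N^{-1/4}\big(\operatorname{tr}\bar X\cdot\mathbb E_z\|Y_z\|_2^2\big)^{1/2}.$$
We have $X_z-\beta_z=G_zV_z^*+(G_zH_z^*)^*$. Also $\mathbb E_z\|V_z\|_2^2=\operatorname{tr}\bar X$ and $\mathbb E_z\|H_z\|_2^2\le9\operatorname{tr}\bar X$. The total error is at most $(\frac12+\frac32)N^{-1/4}\operatorname{tr}\bar X$. ∎

### B.2 Analysis of the reverse process

*Proof of Lemma 4.2.*

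**There are few marks.** Consider a history of the steps $t_0,\dots,t+1$ that has probability $p$. Call $pk_t$ its weight. Taking traces in the definition of $k_t$ gives $1\le k_tD$, so $p$ is at most $D$ times the weight. The initial weight is at most $\Lambda D$, because $\omega_{t_0}\le D\,I\otimes\mu$.

By Lemma 4.1(a) and (b), a step multiplies the weight by at most $1$ for a pass, $N^{-1/4}$ for a flag, and $\frac12N^{-1/2}$ for recording a given value.

Consider histories that end at their $B$th mark and contain $k\le B/8$ records. There are at most $(2T)^B$ choices for the times and types of the marks, and then $(2N)^k$ choices for the values. The total probability of these histories is at most
$$\Lambda D^2(2T)^B\max_{k\le B/8}N^{k/2-(B-k)/4}\le\Lambda D^2(2T)^BN^{-5B/32}\le N^{\,n+2s/n-B/16}\le1/N .$$
On the other hand, given the earlier steps and given that a step is a mark, it is a record with probability $1/100$. So the probability that there are $B$ marks, with more than $B/8$ records among the first $B$, is at most $(8e/100)^{B/8}\le1/N$. Hence there are fewer than $B$ marks with probability at least $1-2/N$.

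**Recorded values are spread out.** Fix $k$ steps and a value for each. Consider the event that these steps record these values. Let $\nu_t$ be the expectation of $(\omega_t)_M$ times the indicator that all prescriptions at steps above $t$ are met. At an unprescribed step, $\nu_{t-1}=P_t^*(\nu_t)$. At a step with prescribed value $z$, Lemma 4.1(a) gives
$$\nu_{t-1}\le\frac{2P_{t,z}^*(\nu_t)+\frac12\sqrt N\,P_t^*(\nu_t)}{1800N}.$$
By (1), the event has probability $\operatorname{tr}\nu_0\le\Lambda N^{-k/2}$. Thus, for any fixed set $C$ of at most $N^{1/4}$ sample values,
$$\Pr[\text{at least }k\text{ records lie in }C]\le\Lambda(TN^{-1/4})^k\le\Lambda N^{-3k/16}. \tag{9}$$

For $n\le q\le T$ and secrets $x_1,\dots,x_q$, define
$$C(x_1,\dots,x_q)=\Big\{z:\Big|\frac1q\sum_{i=1}^q\chi_{x_i}(z)\Big|\ge4\sqrt{n/q}\Big\}.$$
Let $\mathcal G$ be the event that every such set of size at most $N^{1/4}$ contains fewer than $16q$ records, counted with multiplicity. By (9), $\mathcal G$ fails with probability at most $\sum_{q\ge n}N^q\Lambda N^{-3q}\le1/N$.

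**Spread values are balanced.** Assume $\mathcal G$, and assume that there are at most $B$ records. Let $S$ be any set of at least $N^{7/8}$ secrets, and put $\hat S(z)=\mathbb E_{x\in S}\chi_x(z)$. By Parseval, $\sum_z\hat S(z)^2=2N/|S|\le2N^{1/8}$.

Let $n\le q\le T$, and sample $x_1,\dots,x_q$ independently from $S$. By Hoeffding's inequality, the probability that some empirical mean $\frac1q\sum_i\chi_{x_i}(z)$ differs from $\hat S(z)$ by more than $2\sqrt{n/q}$ is at most $4Ne^{-2n}<1$. So some tuple satisfies
$$\{z:|\hat S(z)|\ge6\sqrt{n/q}\}\subseteq C(x_1,\dots,x_q)\subseteq\{z:|\hat S(z)|\ge2\sqrt{n/q}\}.$$
The last set has size at most $N^{1/8}q/(2n)\le N^{1/4}$. Therefore fewer than $16q$ records have $|\hat S(z)|\ge6\sqrt{n/q}$. This also holds trivially for $1\le q<n$. Sorting the records by $|\hat S|$ gives
$$\sum_i|\hat S(z_i)|\le15+\sum_{1\le q\le B/16}96\sqrt{n/q}\le63\sqrt{nB}.$$

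Consequently, for each $j$ and each sign, the set $\{x:\pm\sum_{i\le j}\chi_x(z_i)>63\sqrt{nB}\}$ has fewer than $N^{7/8}$ elements. Otherwise we could take it as $S$ and contradict the last display. The total failure probability is at most $3/N+2TN^{-1/8}\le3TN^{-1/8}$. ∎

### B.3 Analysis of the approximation error

*Proof of Lemma 4.3.* Fix $t_0$ and a state $\mu\le\Lambda\sigma_{t_0}$, and run Algorithm 1. Write $u_j=Uf_{j-1}$, so that $\|u_j\|_\infty\le TK$. We suppress $x$ in the notation.

**Stopping.** Let $\tau$ be the largest $t$ such that the steps above $t$ contain $B$ marks, or their recorded values satisfy $|\sum\chi_x(z_i)|>63\sqrt{nB}$. Put $\tau=0$ if there is no such $t$. The event $\{t>\tau\}$ is determined by $x$ and the steps above $t$. By Lemma 4.2, $\Pr[\tau>0]\le3TN^{-1/8}$ for a uniform $x$.

Let $e_{i,t}$ be the elementary symmetric polynomial of degree $i$ in $\xi_{t+1},\dots,\xi_{t_0}$. Put $b=L/12$. For $t\ge\tau$, (4) gives
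$$\Big|\sum_{v>t}\xi_v\Big|\le64\kappa\sqrt{nB}\le b,\qquad\sum_{v>t}\xi_v^2\le\kappa^2B\le\frac{b^2}{4096n}.$$
For complex $\zeta$ and real $\xi$ we have $|1+\zeta\xi|\le\exp(\xi\operatorname{Re}\zeta+|\zeta|^2\xi^2/2)$. So for $1\le i\le L$ and $|\zeta|=i/b$,
$$\Big|\prod_{v>t}(1+\zeta\xi_v)\Big|\le\exp\big(i+i^2/(8192n)\big)\le3^i .$$
Cauchy's coefficient estimate gives
$$|e_{i,t}|\le\Big(\frac L{4i}\Big)^i\qquad(t\ge\tau). \tag{10}$$
In particular, $|e_{i,t}|\le g_m$ for $0\le i<m$ and $t\ge\tau$.

**Telescoping.** Let $\mathcal E_t=\mathbb E_z\chi_x(z)(X_z-\beta_z)$ be the splitting error at step $t$. By (2) and (5),
$$\omega_t[u_j(t)]=\mathbb E_t\,\omega_{t-1}\big[u_j(t-1)+\xi_tf_{j-1}(t-1)\big]+\rho\,\mathcal E_t[f_{j-1}(t-1)].$$
Apply this to each term of
$$Y_t=\sum_{i=0}^{m-1}e_{i,t}\,\omega_t[u_{m-i}(t)].$$
Substitute $f_0=f_*+r_0$, and $f_j=u_j+r_j$ for $j\ge1$. Since $e_{i,t-1}=e_{i,t}+\xi_te_{i-1,t}$, the terms containing some $u_j$ add up to $\mathbb E_tY_{t-1}$. Summing over $\tau<t\le t_0$ and taking expectations over the process gives
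$$\omega_{t_0}[u_m(t_0)]=J+Z_1+Z_2+\mathbb EY_\tau,$$
where
$$\begin{aligned}
J&=\mathbb E\sum_{t>\tau}\xi_t\,e_{m-1,t}\,\omega_{t-1}[f_*(t-1)],\\
Z_1&=\mathbb E\sum_{t>\tau}\sum_{i<m}\xi_t\,e_{i,t}\,\omega_{t-1}[r_{m-1-i}(t-1)],\\
Z_2&=\rho\,\mathbb E\sum_{t>\tau}\sum_{i<m}e_{i,t}\,\mathcal E_t[f_{m-1-i}(t-1)].
\end{aligned}$$

**Error terms.** We have $Y_0=0$ and $\|Y_\tau\|_1\le mg_mTK$. Together with Lemma 4.1(c), (3) and (4), this gives
$$\mathbb E_x\big(\|\mathbb EY_\tau\|_1+\|Z_2\|_1\big)\le mg_mK\big(3T^2N^{-1/8}+2TN^{-1/4}\big)\le A_mK\delta_0 .$$

Let $I_t$ indicate that step $t$ is a record and is among the first $B$ marks. It does not depend on $x$. Moreover, $\sum_tI_t\le B$ and $|\xi_t|\mathbf 1_{t>\tau}\le\kappa I_t$. Put
$$\pi_t=\mathbb E\,I_t(\omega_{t-1})_M\le\Lambda\sigma_{t-1},\qquad p_t=\operatorname{tr}\pi_t .$$
The state $(\pi_t+\sigma_{t-1}/T)/(p_t+1/T)$ is at most $(T\Lambda+1)\sigma_{t-1}\le N\Lambda\sigma_{t-1}$. By (3) and the concavity, homogeneity and monotonicity of $|w|_\mu$ in $\mu$,
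$$\mathbb E_x\mathbb E\,I_t\|\omega_{t-1}[r_j(t-1)]\|_1\le\mathbb E_x|r_j(t-1)|_{\pi_t}\le(p_t+1/T)\,\delta .$$
Since $\sum_tp_t\le B$, we get $\mathbb E_x\|Z_1\|_1\le mg_m\kappa(B+1)\delta\le A_m\delta$.

**Main term.** Let $g$ be any deterministic bound on $|e_{m-1,t}|$ for $t\ge\tau$. Since $(\omega_t)_R$ is a martingale,
$$\pm J\le\kappa g\|f_*\|_\infty\,\mathbb E\sum_tI_t(\omega_{t-1})_R=\kappa g\|f_*\|_\infty\,\mathbb E\sum_tI_t(\omega_0)_R\le\Gamma\,(\omega_{t_0})_R,$$
where $\Gamma=\kappa Bg\|f_*\|_\infty$. Taking $g=g_m$ gives $\Gamma\le A_m\|f_*\|_\infty$. For $m=L$, (10) allows $g=2^{1-L}$, which gives $\Gamma\le Q2^{-L}\|f_*\|_\infty$.

Our purification satisfies $\omega_{t_0}[w]=(\mu^{1/2}w\mu^{1/2})^{\mathsf T}$. So for each $x$ we can write $J=\omega_{t_0}[h_x]$, with $h_x$ Hermitian and $\|h_x\|\le\Gamma$. We have shown that
$$\max_{\text{states }\mu\le\Lambda\sigma_{t_0}}\ \min_{(h_x):\,\|h_x\|\le\Gamma}\ \mathbb E_x|u_m(t_0,x)-h_x|_\mu\le A_m(\delta+K\delta_0).$$
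Both domains are compact and convex. The objective is continuous, concave in $\mu$ and convex in $(h_x)$. By the minimax theorem, one choice of $(h_x)$ works for every $\mu$. Making this choice for each $t_0$ defines $h$. ∎

### B.4 Analysis of the doubling

*Proof of Lemma 4.4.* For $m=1$, apply Lemma 4.3 with $f_*=f_0$, $K=1$ and $\delta=0$.

Assume the claim for $m$, where $2m\le L$. Write $A=A_{2m}$, $\delta=\delta_m\ge\delta_0$ and $\Lambda=\Lambda_{2m}$, so that $\Lambda_m=N^2\Lambda$. Apply the claim to $f_0$. Apply it again to $f_m/A_m$ and multiply the result by $A_m$. Joining the two sequences gives $f_0,\dots,f_{2m}$ with
$$\|f_j\|_\infty\le A^2,\qquad\|f_j-Uf_{j-1}\|_{(N^2\Lambda)}\le A\delta .$$
For each $1\le j\le2m$, apply Lemma 4.3 to $f_0,\dots,f_{j-1}$, with $f_*=f_0$ and with $N\Lambda$ in place of $\Lambda$. It gives $h_j$ with
$$\|h_j\|_\infty\le A,\qquad\|Uf_{j-1}-h_j\|_{(N\Lambda)}\le2A^3\delta .$$
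Put $h_0=f_0$ and $d_j=f_j-h_j$. Then $\|d_j\|_\infty\le2A^2$ and $\|d_j\|_{(N\Lambda)}\le3A^3\delta$.

Now apply Lemma 4.3 to the one-term sequence $d_j$ with $f_*=0$. The resulting family $h$ is zero, so $\|Ud_j\|_{(\Lambda)}\le5A^4\delta$. Therefore
$$\|h_j-Uh_{j-1}\|_{(\Lambda)}\le\|h_j-Uf_{j-1}\|_{(\Lambda)}+\|Ud_{j-1}\|_{(\Lambda)}\le7A^4\delta\le\delta_{2m}.$$
The sequence $h_1,\dots,h_{2m}$ proves the claim for $2m$. ∎

### B.5 Analysis of the learner

*Proof of Theorem 3.1.* We first bound the total amplification of errors. The sum of $\ln g_m$ over the powers of two $m\le L$ is at most
$$L\sum_{k\ge0}2^{-k}(1+k\ln2)<4L .$$
There are at most $\log n$ such values of $m$. The lower bound on $\epsilon$ gives $Q^{\log n}\le N^{c+o(1)}$. Hence, for large $n$,
$$A_1A_2A_4\cdots A_L\le Q^{\log n}e^{4L}\le N^{1/300},\qquad \delta_L\le N^{-1/16+5/300},\qquad Q2^{-L}\le N^{-1/5000}.$$

**An approximate solution.** Apply Lemma 4.4 with $m=L$ and $f_0=I$. Put $f=\sum_{j<L}f_j$, so that $\|f\|_\infty\le LA_L\le N^{1/100}$. Lemma 4.3, with $m=L$, $f_*=I$ and $\Lambda=1$, gives
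$$\|Uf_{L-1}\|_{(1)}\le Q2^{-L}+2A_L^2\delta_L .$$
So the residual
$$r=f-I-Uf=\sum_{j=1}^{L-1}(f_j-Uf_{j-1})-Uf_{L-1}$$
satisfies $\|r\|_{(1)}\le Q2^{-L}+3A_L^2\delta_L\le2N^{-1/5000}$.

**Comparison with the true state.** For a family $w$, write $\tilde w(t,x)=\sigma_t^{1/2}w(t,x)\sigma_t^{1/2}$. Take $w=I+Uf=f-r$. Then $\tilde w(0,x)=\sigma_0$, and (2) gives
$$\tilde w(t,x)=\mathbb E_z(1+\rho\chi_x(z))\Phi_{t,z}\big(\tilde w(t-1,x)\big)+\rho\,\mathbb E_z\chi_x(z)\Phi_{t,z}\big(\tilde r(t-1,x)\big).$$
The first map on the right is the channel that produces $\sigma_t^x$ from $\sigma_{t-1}^x$. Channels contract the trace norm, so the errors only add up. For every $t\le T$,
$$\mathbb E_x\|\sigma_t^x-\tilde f(t,x)\|_1\le(T+1)\|r\|_{(1)}\le\Delta:=4TN^{-1/5000}. \tag{11}$$

**The three claims.** Let $\{E_x\}$ be the final measurement. Since $\tilde f(T,x)\le N^{1/100}\sigma_T$, the success probability is
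$$\mathbb E_x\operatorname{tr}(E_x\sigma_T^x)\le N^{1/100-1}+\Delta .$$

Next, Hölder's inequality, Parseval and (11) give, for every $t\le T$,
$$\mathbb E_a\|\mathbb E_x(-1)^{\langle a,x\rangle}\sigma_t^x\|_1\le\Delta+\big(N^{-1}\mathbb E_x\|f(t,x)\sigma_t^{1/2}\|_2^2\big)^{1/2}\le\Delta+N^{1/100-1/2}. \tag{12}$$

Finally,
$$\mathbb E_x\sigma_t^x-\sigma_t=\mathbb E_z\Phi_{t,z}\big(\mathbb E_x\sigma_{t-1}^x-\sigma_{t-1}\big)+\rho\,\mathbb E_z\Phi_{t,z}\big(\mathbb E_x\chi_x(z)\sigma^x_{t-1}\big).$$
By (12), $\|\mathbb E_x\sigma_T^x-\sigma_T\|_1\le T(\Delta+N^{1/100-1/2})$.

Since $T\le N^c$ and $c\le10^{-5}$, all three bounds are at most $N^{-c}$ for large $n$. ∎
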